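# A sharp logarithmic iteration bound for the TTRMIL+ method with exact line search on three-variable quadratics, with application to regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term conjugate gradient method TTRMIL+ of Sulaiman et al. has been applied to an ill-conditioned regression model with three parameters. We determine its worst-case cost on such problems, assuming exact line search and exact arithmetic. On strongly convex quadratics in three variables the method need not terminate. Nevertheless, \(3j\) iterations always multiply the objective error by at most \(\kappa4^{-j}\), where \(\kappa\) is the condition number. For any fixed relative accuracy, we prove that the worst-case number of iterations is
\[
\tfrac32\log_2\kappa-\tfrac34\log_2\log_2\kappa+O(1).
\]
For quadratics in any dimension, the two largest eigenvalues affect the cost by at most a logarithmic factor, whereas the third largest can affect it linearly. Finally, we give a three-variable example in which an arbitrarily small convex quartic term raises the local convergence factor from at most \(2^{-1/3}\) to \(1-O(1/\kappa)\).

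**MSC:** 90C30; 65K05; 65F10

**Keywords:** Three-term CG method; RMIL+ coefficient; Exact line search; Iteration complexity; Lower bound; Regression analysis

## 1 Introduction

We study the unconstrained problem
\[
\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}
\]
for a smooth function \(f\). We write \(g_k=\nabla f(x_k)\) and \(y_{k-1}=g_k-g_{k-1}\). Norms are Euclidean, and \(v^{(i)}\) is the \(i\)th coordinate of a vector \(v\). A conjugate gradient (CG) method has the form
\[
x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}
\]
The step-size may be exact,
\[
f(x_k+t_kd_k)=\min_{t\ge0}f(x_k+td_k), \tag{1.3}
\]
or it may satisfy the Wolfe conditions with \(0<\delta<\sigma<1\),
\[
f(x_{k+1})\le f(x_k)+\delta t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.4}
\]

With exact steps on a strongly convex quadratic, the Polak–Ribière–Polyak coefficient \(g_k^Ty_{k-1}/\|g_{k-1}\|^2\) reproduces the linear CG method [2], which terminates within \(n\) steps. Rivaie et al. [3] changed the denominator to \(\|d_{k-1}\|^2\). To repair their convergence proof, Dai [4] added a safeguard:
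\[
\beta_k^{\rm RMIL+}=
\begin{cases}
g_k^Ty_{k-1}/\|d_{k-1}\|^2,&0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\
0,&\text{otherwise}.
\end{cases} \tag{1.5}
\]
Yousif [5] studied (1.5) under the strong Wolfe line search, and Liu et al. [6] introduced a three-term version of the method of [3].

Sulaiman et al. [1] inserted (1.5) into that three-term direction and called the result TTRMIL+. Their convergence statement, \(\liminf\|g_k\|=0\), contains no rate, and we do not use it. They also fitted a parabola to COVID-19 data. This is a quadratic problem in three variables whose condition number exceeds \(2\times10^4\), yet they report only 13 to 15 iterations. That observation raises the question answered here: how strong a guarantee does the method admit on problems of this kind?

Classical theory suggests either finite termination or a cost proportional to the condition number \(\kappa\).

- In three variables, linear CG terminates in three steps. Steepest descent and CG restarted every two steps need order \(\kappa\) iterations to halve the error in the worst case.
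- The dynamics of restarted methods were analysed by Akaike [7] and Forsythe [8]; see [9, 10] for recent work on their limiting directions.
- CG started with a wrong direction converges only linearly unless it terminates [11, 12].

Worst-case bounds for classical nonlinear CG methods are given in [13]. Low-dimensional effects are known for gradient methods, including superlinear convergence in two variables [14] and finite termination in three [15]. We know of no earlier rate for (1.5) that is independent of \(\kappa\).

We show that TTRMIL+ falls strictly between the two classical alternatives. All our results assume (1.3) and exact arithmetic. For a quadratic with positive definite Hessian \(A\) and minimum \(f^*\), let \(N(A,\varepsilon)\) be the least \(k\) such that
\[
f(x_k)-f^*\le\varepsilon\,(f(x_0)-f^*)\quad\text{for every }x_0 .
\]
Let \(N_3(\kappa,\varepsilon)\) be the supremum of \(N(A,\varepsilon)\) over matrices with at most three distinct eigenvalues and condition number at most \(\kappa\). Theorems 3.2 and 4.2 give, for fixed \(\varepsilon\in(0,1)\) and all \(\kappa\ge2\),
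\[
N_3(\kappa,\varepsilon)=\tfrac32\log_2\kappa-\tfrac34\log_2\log_2\kappa+O_\varepsilon(1). \tag{1.6}
\]
The examples for the lower bound lie in \(\mathbb R^3\). Exact steps on a quadratic satisfy (1.4), and also its strong form, whenever \(\delta\le1/2\). For such \(\delta\), our quadratic lower bounds therefore also limit any guarantee that covers all the steps allowed in [1].

Section 2 states the algorithm and an identity describing three consecutive iterations. Section 3 proves the upper bounds and Sect. 4 the lower bounds, first in three variables and then for arbitrary spectra. Section 5 applies them to regression. Section 6 shows that the rate does not extend to nonquadratic functions, and Sect. 7 concludes.

## 2 TTRMIL+ method and its three-step cycle

The direction used in [1] is
\[
d_k=-g_k+\beta_k^{\rm RMIL+}d_{k-1}+\theta_ky_{k-1},\qquad
\theta_k=-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}. \tag{2.1}
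\]

**Algorithm 1** (TTRMIL+ with exact line search).

- *Stage 0.* Choose \(x_0\), and put \(d_0=-g_0\) and \(k=0\).
- *Stage 1.* If \(g_k=0\), stop and regard all later iterates as equal to \(x_k\).
- *Stage 2.* Find \(t_k\) from (1.3) and put \(x_{k+1}=x_k+t_kd_k\).
- *Stage 3.* Increase \(k\) by one, form \(d_k\) from (2.1), and return to Stage 1.

Exact steps give \(g_k^Td_{k-1}=0\). Hence \(\theta_k=0\), whichever sign convention is used for it, and our results hold equally for the two-term RMIL+ method. We call \(k\) a *restart* if \(d_k=-g_k\).

The following assumption is in force until the end of Sect. 5.

**Assumption 2.1** The function \(f\) is quadratic. Its Hessian \(A\) is positive definite, with distinct eigenvalues \(\lambda_1<\dots<\lambda_p\) and condition number \(\kappa=\lambda_p/\lambda_1\).

Put \(E_k=2(f(x_k)-f^*)=g_k^TA^{-1}g_k\). Then
\[
t_k=\frac{\|g_k\|^2}{d_k^TAd_k},\qquad E_k-E_{k+1}=t_k\|g_k\|^2,\qquad
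\lambda_1E_k\le\|g_k\|^2\le\lambda_pE_k. \tag{2.2}
\]

Hats denote the quantities of linear CG started at \(x_0\). We use its standard properties [2]: its gradients are mutually orthogonal, its directions are \(A\)-conjugate, and
\[
\hat E_k=\min\{\,g_0^TA^{-1}P(A)^2g_0:\ \deg P\le k,\ P(0)=1\,\}. \tag{2.3}
\]

**Lemma 2.2** *The first two iterations of Algorithm 1 coincide with those of linear CG. Suppose that \(g_2\ne0\), and put*
\[
\beta=\frac{\|g_1\|^2}{\|g_0\|^2},\qquad \eta=\frac{\|g_2\|^2}{\|g_1\|^2},\qquad
M=\frac{(1+\beta)^2}{\beta}\ge4,\qquad h=g_1+\frac{g_1-g_2}{\beta}.
\]
*Then there is \(q\in(0,1)\) such that*
\[
g_3=qh+(1-q)\hat g_3,\qquad E_3=qE_2+(1-q)\hat E_3, \tag{2.4}
\]
\[
E_2-E_3=q\,t_1M\|g_0\|^2. \tag{2.5}
\]
*Moreover, \(g_3\neq0\), \(g_3^Tg_0=0\), iteration \(3\) is a restart, and*
\[
\|h\|^2=(M+\eta/\beta)\|g_0\|^2,\qquad \|g_3\|^2\ge q^2M\|g_0\|^2. \tag{2.6}
\]

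*Proof* Since \(g_1^Tg_0=0\), formula (1.5) gives \(\beta_1=\beta\), the linear CG coefficient. Thus \(x_2=\hat x_2\) and \(g_2^Tg_1=0\). As \(\|d_1\|^2=(1+\beta)\|g_1\|^2\), formula (1.5) next gives \(\beta_2=\eta/(1+\beta)\). Linear CG uses \(\hat d_2=-g_2+\eta d_1\) instead, so
\[
d_2=\hat d_2-cd_1,\qquad c=\frac{\eta\beta}{1+\beta}.
\]
From \(\hat d_2^TAd_1=0\) and (2.2) we obtain
\[
\frac1{t_2}=\frac1{\hat t_2}+\frac{c^2}{\eta t_1}.
\]
Define \(q=1-t_2/\hat t_2=t_2c^2/(\eta t_1)\), which lies in \((0,1)\). Then
\[
g_3=g_2+\frac{t_2}{\hat t_2}(\hat g_3-g_2)-\frac{t_2c}{t_1}(g_2-g_1)
=qg_2+(1-q)\hat g_3+\frac{q\eta}{c}(g_1-g_2).
\]
Since \(\eta/c=1+1/\beta\), this is the first identity in (2.4).

Now use \(E_2-E_3=t_2\|g_2\|^2\). Substituting \(t_2=(1-q)\hat t_2\) gives the second identity in (2.4). Substituting \(t_2=q\eta t_1/c^2\) gives (2.5).

The vectors \(g_0,g_1,g_2,\hat g_3\) are mutually orthogonal. This yields (2.6), \(g_3^Tg_0=0\), and
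\[
g_3^Tg_2=-q\|g_2\|^2/\beta<0.
\]
Hence \(g_3\ne0\), and (1.5) sets \(\beta_3=0\). □

The lemma can be applied again at each restart. Until it terminates, the algorithm thus runs in cycles of three iterations. We write \(q_j\) and \(M_j\) for the values in the cycle from \(x_{3j}\) to \(x_{3j+3}\).

**Remark 2.3** By (2.4), the third step achieves the fraction \(1-q\) of the decrease that linear CG would achieve in that step. If this fraction is small, then by (2.6) the gradient norm grows by a factor of nearly two or more. The gradient is bounded on the level set, so this cannot happen many times in succession.

## 3 Convergence analysis

We begin with a bound whose rate does not depend on the Hessian.

**Theorem 3.1** *If \(p\le3\), in particular if \(n=3\), then for every \(x_0\) and every \(j\ge0\),*
\[
f(x_{3j})-f^*\le\kappa\,4^{-j}\,(f(x_0)-f^*).
\]

*Proof* We may assume that \(E_{3j}>0\). By (2.3), linear CG terminates within three steps. Hence (2.4) gives \(q_i=E_{3i+3}/E_{3i+2}\ge E_{3i+3}/E_{3i}\) for \(i<j\). Multiplying the inequalities (2.6), we find
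\[
\frac{\|g_{3j}\|^2}{E_{3j}^2}\ \ge\ \frac{\|g_0\|^2}{E_0^2}\prod_{i<j}M_i. \tag{3.1}
\]
By (2.2), the left side is at most \(\lambda_p/E_{3j}\) and the right side is at least \(4^j\lambda_1/E_0\). □

The factors \(M_i\) can stay close to \(4\) for a long time only if the two largest eigenvalues are far apart. Such a gap uses up part of the condition number, and this produces the second term of (1.6).

**Theorem 3.2** *For each \(\varepsilon\in(0,1)\) there is \(C_\varepsilon\) such that, for all \(\kappa\ge2\),*
\[
N_3(\kappa,\varepsilon)\le\tfrac32\log_2\kappa-\tfrac34\log_2\log_2\kappa+C_\varepsilon .
\]

*Proof* The gradients and directions stay in the \(A\)-invariant subspace generated by \(g_0\). If its dimension is at most two, then \(E_2=0\). Otherwise we restrict to this subspace and rescale, so that
\[
A=\operatorname{diag}(1,a,b),\qquad 1<a<b\le\kappa,\qquad E_0=1.
\]
Put \(B=b/a\), and suppose that \(E_{3J}>\varepsilon\) for some \(J\ge1\). We bound \(J\). The value of \(C_\varepsilon\) may change from line to line.

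*Step 1: growth of the gradient.* By (3.1) and \((g_k^{(1)})^2\le E_k\le1\), for \(0\le j\le J\) we have
\[
\|g_{3j}\|^2\ge\varepsilon^2\prod_{i<j}M_i,\qquad
w_j:=\frac{(g_{3j}^{(1)})^2}{\|g_{3j}\|^2}\le\varepsilon^{-2}4^{-j}. \tag{3.2}
\]

*Step 2: an upper bound in terms of \(a\).* Consider a cycle \(j<J\), and number its iterations \(0,\dots,3\) as in Lemma 2.2. Then \(g_2=P(A)g_0\), where
\[
P(\lambda)=1-\bigl(t_0+(1+\beta)t_1\bigr)\lambda+t_0t_1\lambda^2.
\]
The zeros of this CG polynomial are the Ritz values, that is, the eigenvalues of the compression of \(A\) to \(\operatorname{span}\{g_0,Ag_0\}\). They are positive, and by Cauchy interlacing the smaller one is at most \(a\). Therefore
\[
1/a\le t_0+(1+\beta)t_1\le t_0+Mt_1.
\]
We have \(t_0\|g_0\|^2\le1\) by (2.2). Since \(q=E_3/E_2>\varepsilon\), we also have \(Mt_1\|g_0\|^2\le1/\varepsilon\) by (2.5). In the original numbering, this shows that \(\|g_{3j}\|^2\le2a/\varepsilon\). Taking \(j=J-1\) in (3.2) gives
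\[
\prod_{i\le J-2}M_i\le\frac{2\kappa}{\varepsilon^3B}. \tag{3.3}
\]

*Step 3: two consecutive factors.* Let \(j_0=\lceil\log_4(4B/\varepsilon^2)\rceil\), and suppose that \(j_0\le j\le J-2\). Then \(w_j+w_{j+1}\le1/(2B)\).

The vectors \(g_{3j}\) and \(g_{3j+3}\) are orthogonal. Normalize them and complete them to an orthonormal basis by a vector \(z\). Since \(1-(z^{(1)})^2=w_j+w_{j+1}\), we have
\[
z^TAz\le1+b(w_j+w_{j+1})\le1+a/2.
\]
The trace of \(A\) is \(1+a+b\). Hence one of the two normalized gradients, say \(u\), satisfies \(u^TAu\ge b/2+a/4\). In the cycle that starts from this gradient,
\[
1+\beta=\frac{\|Au\|^2}{(u^TAu)^2}\le\frac b{u^TAu}\le\frac{4B}{2B+1}.
\]
The function \((1+\beta)^2/\beta\) decreases on \((0,1)\). This cycle therefore has
\[
M\ge\frac{16B^2}{4B^2-1}\ge4e^{1/(4B^2)},
\]
and so \(M_jM_{j+1}\ge16e^{1/(4B^2)}\).

*Step 4: conclusion.* The indices \(j_0,\dots,J-2\) contain at least \((J-2-j_0)/2\) disjoint consecutive pairs. Also, \((j_0+2)/B^2\le C_\varepsilon\). Thus (3.3) implies
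\[
4^JB\,e^{J/(8B^2)}\le C_\varepsilon\kappa.
\]
Using \(e^x\ge\sqrt x\), we obtain \(4^J\sqrt J\le C_\varepsilon\kappa\). If \(J\ge\frac14\log_2\kappa\), it follows that
\[
4^J\le C_\varepsilon\,\kappa/\sqrt{\log_2\kappa}.
\]
For smaller \(J\) the same bound holds because \(4^J\le\sqrt\kappa\). The accuracy \(\varepsilon\) is reached one cycle after the largest admissible \(J\), so taking logarithms proves the theorem. □

For an arbitrary spectrum, define
\[
\rho(A)=\min_{\deg P\le3,\ P(0)=1}\ \max_{1\le i\le p}|P(\lambda_i)|.
\]
By (2.3), three steps of linear CG satisfy \(\hat E_3\le\rho(A)^2E_0\). The next theorem shows that Algorithm 1 obtains a quarter of this guaranteed decrease within logarithmically many cycles.

**Theorem 3.3** *Let \(n\) and \(p\) be arbitrary, and put \(m=\lfloor\log_2\kappa\rfloor+1\). For every \(x_0\) and every \(j\ge0\),*
\[
E_{3(j+m)}\le\Bigl(1-\frac{1-\rho(A)^2}{4}\Bigr)E_{3j}.
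\]

*Proof* Assume that \(E_{3(j+m)}>0\). If \(q_i^2\ge1/2\) for all \(j\le i<j+m\), then (2.6) and (2.2) give
\[
\|g_{3(j+m)}\|^2\ge2^m\|g_{3j}\|^2>\kappa\|g_{3j}\|^2\ge\lambda_pE_{3j}\ge\lambda_pE_{3(j+m)}.
\]
This contradicts (2.2). Hence one of these cycles has \(1-q_i>1/4\). For that cycle, (2.4) yields
\[
E_{3i+3}\le\bigl(1-(1-q_i)(1-\rho(A)^2)\bigr)E_{3i}.
\]
The other cycles do not increase the error. □

## 4 Lower bounds

### 4.1 Three variables

We construct a run in which the gradient norm grows by almost exactly two per cycle while the objective hardly changes. Put
\[
B=\sqrt{\log_2\kappa},\qquad a=\kappa/B,\qquad A=\operatorname{diag}(1,a,\kappa). \tag{4.1}
\]
We say that a vector \(g\) has *state* \((s,\xi)\) if
\[
\bigl(|g^{(1)}|,|g^{(2)}|,|g^{(3)}|\bigr)=r\,(s,\cos\phi,\sin\phi),\qquad r>0,\quad \phi=\frac\pi4+\xi\in\Bigl[0,\frac\pi2\Bigr].
\]
The algorithm commutes with rescaling the gradient and with changing the signs of its coordinates. The state at the start of a cycle therefore determines the state at its end.

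**Lemma 4.1** *There are absolute constants \(s_*\in(0,1/20]\), \(\kappa_0\) and \(C\) with the following property. Let \(\kappa\ge\kappa_0\), and let \(g_0\) have state \((s,\xi)\) with \(0<s\le s_*\) and \(|\xi|\le\pi/12\). Then \(g_3\) has a state \((s',\xi')\) that depends continuously on \((s,\xi)\), and*
\[
0<s'\le\tfrac23s,\qquad |\xi'+\xi|\le2s^2, \tag{4.2}
\]
\[
\|g_3\|^2\le4e^{C(\xi^2+s^2+B^{-2})}\|g_0\|^2,\qquad E_0-E_3\le C\|g_0\|^2/a. \tag{4.3}
\]

*Proof* All implied constants are absolute. We take \(s_*\) sufficiently small and \(\kappa_0\) sufficiently large.

We may assume that \(g_0=(s,\cos\phi,\sin\phi)^T\) with \(\phi\in[\pi/6,\pi/3]\). No coordinate vanishes, so \(g_2\ne0\). Lemma 2.2 gives \(g_3=qh\), and \(h\) depends continuously on \(g_0\).

Both \(g_0^TAg_0/\kappa\) and \(\|Ag_0\|^2/\kappa^2\) equal \(\sin^2\phi+O(1/B)\). Hence \(t_0=O(1/\kappa)\) and
\[
\beta=\frac{\|Ag_0\|^2\|g_0\|^2}{(g_0^TAg_0)^2}-1=\cot^2\phi+O(s^2+1/B).
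\]
In particular,
\[
\tfrac14\le\beta\le4,\qquad |\beta-1|=O(|\xi|+s^2+1/B). \tag{4.4}
\]

We have \(g_1^{(1)}=(1-t_0)s\in(0,s)\), so \(|d_1^{(1)}|\le5s\). Since \(\|d_1\|^2\ge\|g_1\|^2\ge1/4\),
\[
d_1^TAd_1\ge a(\|d_1\|^2-25s^2)\ge\tfrac12a\|g_1\|^2.
\]
Thus \(t_1\le2/a\), and \(g_2^{(1)}-g_1^{(1)}=t_1d_1^{(1)}=O(s/a)\). Consequently both \(g_2^{(1)}\) and \(h^{(1)}\) equal \(s(1+O(1/a))\), and both lie in \((0,1.1s]\).

The vectors \(g_0,g_1,g_2\) form an orthogonal basis, so
\[
\sum_{k=0}^2\frac{(g_k^{(1)})^2}{\|g_k\|^2}=1.
\]
The first two terms total at most \(5s^2\). It follows that \(\|g_2\|^2=O(s^2)\) and \(\eta=O(s^2)\).

By (2.6), \(\|h\|^2\ge4\). Hence \((h^{(2)})^2+(h^{(3)})^2\ge3\), and
\[
0<s'\le1.1s/\sqrt3\le2s/3.
\]
Write \(\phi'=\pi/4+\xi'\). The relation \(h^Tg_0=0\) implies
\[
|\sin(\xi+\xi')|=|\cos\phi\cos\phi'-\sin\phi\sin\phi'|\le ss'.
\]
As \(|\xi+\xi'|\le\pi/3\), this proves (4.2).

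Finally, (2.6), (2.2) and (2.5) give
\[
\|g_3\|^2\le\|h\|^2=\Bigl(4+\frac{(\beta-1)^2+\eta}{\beta}\Bigr)\|g_0\|^2,\qquad
E_0-E_3=(t_0+\beta t_1+qMt_1)\|g_0\|^2.
\]
Together with (4.4) and the bounds on \(\eta\), \(t_0\) and \(t_1\), these imply (4.3). □

**Theorem 4.2** *There is an absolute constant \(C\) with the following property. For every \(\kappa\ge\kappa_0\), a quadratic with Hessian (4.1) has a starting point with \(E_0>0\) and*
\[
E_{3j}\ge\Bigl(1-C\,\frac{4^j\sqrt{\log_2\kappa}}{\kappa}\Bigr)E_0,\qquad 0\le j\le\log_2\kappa. \tag{4.5}
\]
*Consequently, for each \(\varepsilon\in(0,1)\) there is \(C_\varepsilon\) such that, for all \(\kappa\ge2\),*
\[
N_3(\kappa,\varepsilon)\ge\tfrac32\log_2\kappa-\tfrac34\log_2\log_2\kappa-C_\varepsilon .
\]

*Proof* Take
\[
g_0=\bigl(s_*,\ \cos(\tfrac\pi4+\xi_0),\ \sin(\tfrac\pi4+\xi_0)\bigr)^T,\qquad |\xi_0|\le\tfrac1{10},
\]
and let \((s_j,\xi_j)\) be the state of \(g_{3j}\). Induction with (4.2) shows that
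\[
0<s_j\le(2/3)^js_*,\qquad |(-1)^j\xi_j-\xi_0|\le2\sum_{i<j}s_i^2\le4s_*^2\le\tfrac1{100}.
\]
Thus Lemma 4.1 applies to every cycle.

By (4.2), the continuous functions \(\xi_0\mapsto(-1)^j\xi_j\) converge uniformly. Their limit is negative at \(-1/10\) and positive at \(1/10\). Choose \(\xi_0\) to be a zero of the limit. Then
\[
|\xi_j|\le2\sum_{i\ge j}s_i^2\le4s_*^2(4/9)^j,\qquad\text{so}\qquad \sum_{j\ge0}(\xi_j^2+s_j^2)\le1.
\]

For \(j\le B^2=\log_2\kappa\), the first inequality in (4.3) now gives \(\|g_{3j}\|^2=O(4^j)\). Summing the second gives \(E_0-E_{3j}=O(4^j/a)\). Since \(E_0\ge s_*^2\), this proves (4.5).

By (4.5), \(E_{3j}>\varepsilon E_0\) whenever \(0\le j\le\log_4(\kappa/\sqrt{\log_2\kappa})-C_\varepsilon\), for a suitable \(C_\varepsilon\). This gives the bound on \(N_3\). Values \(\kappa<\kappa_0\) are covered by increasing the constant. □

Theorems 3.2 and 4.2 together prove (1.6). The next example shows that linear convergence cannot be improved to termination or to superlinear convergence.

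**Example 4.3** Let
\[
A=\begin{pmatrix}45&-15&15\\-15&45&15\\15&15&23\end{pmatrix},\qquad g_0=(1,0,0)^T.
\]
The eigenvalues are \(5\), \(48\) and \(60\). Direct calculation gives
\[
g_1=\tfrac13(0,1,-1)^T,\qquad d_1=\tfrac19(-2,-3,3)^T,
\]
\[
g_2=-\tfrac{11}{27}(0,1,1)^T,\qquad d_2=\tfrac{22}{81}(-1,0,3)^T,\qquad g_3=\tfrac{11}{243}(0,1,0)^T.
\]
Exchanging the first two coordinates commutes with \(A\). Hence \(E_{3j}=(11/243)^{2j}E_0\) for all \(j\). With Theorems 3.1 and 4.2, this gives
\[
N_3(\kappa,\varepsilon)=\Theta\bigl(\log\kappa+\log(1/\varepsilon)\bigr)
\]
uniformly for \(\kappa\ge12\) and \(0<\varepsilon\le1/2\).

### 4.2 Arbitrary spectra

Greenbaum [16] showed that the polynomial bound for a fixed number of linear CG steps is attained on every spectrum. We need a corresponding lower bound along an infinite run of Algorithm 1. The proof combines the spectral weights of [7, 8] with the standard fixed-point argument for variational inequalities [17].

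**Theorem 4.4** *If \(p\ge4\), there are a starting point with \(E_0>0\) and a number \(r\ge\rho(A)\) such that \(E_{3j}=r^{2j}E_0\) for all \(j\ge0\).*

*Proof* Since \(p\ge4\), we have \(\rho(A)>0\). Choose a unit eigenvector \(v_i\) for each \(\lambda_i\). To a probability vector \(w\in\mathbb R^p\), associate the initial gradient \(g_0=\sum_i\sqrt{w_i}\,v_i\).

If \(w\) has at least three positive entries, then \(g_2\neq0\) and \(g_3=P_w(A)g_0\). Here \(P_w\) is the cubic with \(P_w(0)=1\) determined by \(t_0,t_1,t_2,\beta_1,\beta_2\). By the formulas in Lemma 2.2 and its proof, \(P_w\) is continuous on the set of such \(w\). It is unchanged if \(g_0\) is rescaled or the signs of its components are changed.

For \(0<\nu<1/p\), let \(S_\nu\) be the set of probability vectors with all entries at least \(\nu\). Let \(\Pi_\nu\) be the Euclidean projection onto \(S_\nu\). By Brouwer's theorem, the map
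\[
w\mapsto\Pi_\nu\bigl(w+(P_w(\lambda_i)^2)_{i=1}^p\bigr)
\]
has a fixed point \(w^\nu\in S_\nu\). This point maximizes the linear function \(z\mapsto\sum_iz_iP_{w^\nu}(\lambda_i)^2\) on \(S_\nu\). Therefore
\[
w_i^\nu>\nu\quad\Longrightarrow\quad|P_{w^\nu}(\lambda_i)|=\max_l|P_{w^\nu}(\lambda_l)|\ge\rho(A). \tag{4.6}
\]
In particular, the run associated with \(w^\nu\) has \(\|g_3\|^2\ge(1-p\nu)\rho(A)^2\).

Let \(\nu\to0\) along a sequence for which \(w^\nu\) converges to some \(w\). Suppose that \(w\) has at most two positive entries. Choose a polynomial \(Q\) of degree at most two, with \(Q(0)=1\), that vanishes at the corresponding eigenvalues. For the runs associated with \(w^\nu\), (2.3) gives
\[
\|g_3\|^2\le\lambda_pE_2\le\lambda_p\sum_iw_i^\nu Q(\lambda_i)^2/\lambda_i\longrightarrow0,
\]
which is a contradiction.

Thus \(w\) has at least three positive entries, and we may pass to the limit in (4.6). We obtain \(r\ge\rho(A)\) such that \(|P_w(\lambda_i)|=r\) whenever \(w_i>0\). The run associated with \(w\) has \(g_3=r\sum_i\pm\sqrt{w_i}\,v_i\). Every later cycle therefore uses the same polynomial, and the theorem follows. □

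Linear CG spends one additional step on each large outlying eigenvalue; see, for example, [18]. The same polynomial argument shows that Algorithm 1 can absorb two such eigenvalues, while Theorem 4.4 shows that it cannot absorb three.

**Corollary 4.5** *Let \(p\ge3\) and \(\kappa'=\lambda_{p-2}/\lambda_1\). Then*
\[
N(A,\tfrac12)\le12\,\kappa'(1+\log_2\kappa).
\]
*If \(p\ge4\) and each term of the list \(\lambda_1,\lambda_{p-2},\lambda_{p-1},\lambda_p\) is at least twice the preceding one, then also*
\[
N(A,\tfrac12)\ge\kappa'/110.
\]

*Proof* The polynomial \(\prod_{i=p-2}^p(1-\lambda/\lambda_i)\) shows that \(\rho(A)\le1-1/\kappa'\). By Theorem 3.3, the error is halved within \(3m\lceil4\kappa'\ln2\rceil\le12m\kappa'\) iterations.

For the lower bound, call the four listed eigenvalues \(\mu_0<\dots<\mu_3\). Lagrange interpolation of the value \(P(0)=1\) gives
\[
\frac1{\rho(A)}\le\sum_{i=0}^3\prod_{l\ne i}\frac{\mu_l}{|\mu_l-\mu_i|}.
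\]
As \(\kappa'\ge2\), the term \(i=0\) is at most \((1-1/\kappa')^{-3}\le1+14/\kappa'\). In each other term, the factor with \(l=0\) is at most \(2/\kappa'\), and the remaining two factors are at most \(2\). Hence \(1/\rho(A)\le1+38/\kappa'\).

The run in Theorem 4.4 then satisfies \(E_k\ge E_{3k}\ge e^{-76k/\kappa'}E_0\). Halving the error requires \(k\ge\kappa'(\ln2)/76\ge\kappa'/110\). □

The factor \(\log\kappa\) cannot be replaced by one of smaller order, because the matrices in Theorem 4.2 have \(\kappa'=1\).

## 5 Application to the parameterized COVID-19 model

The regression objective in [1, Eq. (5.6)] has Hessian \(2G\), where
\[
G=\begin{pmatrix}9&45&285\\45&285&2025\\285&2025&15333\end{pmatrix}.
\]
One computes \(\operatorname{tr}G=15627\), \(\operatorname{tr}G^{-1}=108/55\) and \((G^{-1})_{11}=34/21\). Therefore
\[
24800<15333\cdot\tfrac{34}{21}\le\kappa\le15627\cdot\tfrac{108}{55}<2^{15}.
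\]

By Theorem 3.1, 84 iterations of Algorithm 1 reduce the objective error by a factor of at least \(10^{12}\), for all response data and all starting points. Steepest descent has worst-case factor \(((\kappa-1)/(\kappa+1))^2\) per step, so it can need more than \(1.7\times10^5\) iterations for the same task. The runs in [1] use a Wolfe search in floating-point arithmetic, and we do not claim to reproduce their counts.

The guarantee depends strongly on the choice of a parabola as the trend.

**Proposition 5.1** *Fix \(p\ge3\), and let \(A_T\) be the Hessian of*
\[
f(u)=\sum_{j=1}^T\bigl(u_0+u_1j+\dots+u_{p-1}j^{p-1}-Y_j\bigr)^2,
\]
*where the data \(Y_j\) are arbitrary. There are \(c_p,C_p>0\) such that, for all sufficiently large \(T\),*
\[
c_pT^{2p-6}\le N(A_T,\tfrac12)\le C_pT^{2p-6}\log T.
\]

*Proof* Write \(A_T=2T\,DH_TD\), where \(D=\operatorname{diag}(1,T,\dots,T^{p-1})\). The entries of \(H_T\) are Riemann sums, and \(H_T\) converges to the positive definite Hilbert matrix. By the Courant–Fischer theorem, the \(i\)th smallest eigenvalue of \(A_T\) is \(\Theta(T^{2i-1})\).

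Hence \(\kappa=\Theta(T^{2p-2})\), \(\kappa'=\Theta(T^{2p-6})\), and the ratios of consecutive eigenvalues tend to infinity. Corollary 4.5 gives both bounds, except for the lower bound when \(p=3\), which is trivial. □

Halving the error of a parabolic fit thus takes \(O(\log T)\) iterations. For a cubic fit, the worst case takes at least a constant times \(T^2\).

## 6 A nonquadratic example in three variables

Theorem 3.1 implies \(\limsup\|x_k-x^*\|^{1/k}\le2^{-1/3}\) on every strongly convex quadratic in three variables, where \(x^*\) is the minimizer. One might expect the same local rate at every nondegenerate minimizer. This fails, because on a quadratic the test \(g_2^Tg_1\ge0\) in (1.5) holds with equality.

For \(\kappa>1\) and \(\omega\ge0\), put
\[
A=\operatorname{diag}\Bigl(1,\frac{1+\kappa}2,\kappa\Bigr),\qquad
f_\omega(x)=\frac12x^TAx+\frac\omega4\bigl(x^{(1)}\bigr)^4,\qquad
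\gamma=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}.
\]
Each \(f_\omega\) is strongly convex, with minimizer \(0\) and Hessian \(A\) at that point.

**Theorem 6.1** *Let \(\omega>0\) and \(0<r<\gamma\). There is an open set of starting points, with \(0\) in its closure, from which Algorithm 1 applied to \(f_\omega\) restarts at every even iteration and satisfies*
\[
\|x_{4j}\|\ge r^{2j}\|x_0\|>0\qquad\text{for all }j\ge0.
\]
*Thus \(\limsup\|x_k\|^{1/k}\ge\sqrt r\), and \(\sqrt r\) can be chosen arbitrarily close to \(\sqrt\gamma=1-4/\kappa+O(\kappa^{-2})\).*

*Proof* Let \(\Phi_\omega(x)\) be the point reached in the first two iterations from \(x\). Rescaling gives
\[
\Phi_\omega(\tau x)=\tau\,\Phi_{\omega\tau^2}(x),\qquad\tau>0. \tag{6.1}
\]
We first study two successive applications of \(\Phi_\omega\), denoting the points visited by \(x_0,\dots,x_4\). We then show that Algorithm 1 follows them.

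*Step 1: the quadratic case.* Let \(\omega=0\), \(x_0=\bar x=A^{-1}(1,\sqrt2,1)^T\) and \(c=(\kappa-1)/(\kappa+1)\). Two CG steps give
\[
g_1=c\,(1,0,-1)^T,\qquad g_2=\gamma\,(1,-\sqrt2,1)^T,\qquad \gamma=\frac{c^2}{2-c^2}<c.
\]
By symmetry, \(\Phi_0^2(\bar x)=\gamma^2\bar x\). The first coordinates of \(x_0,\dots,x_4\) are
\[
1>c>\gamma>c\gamma>\gamma^2>0.
\]
For \(x_0\) near \(\bar x\), the vectors \(g_2\) and \(Ag_2\) are independent, and both \(g_0\) and \(g_4\) are orthogonal to them. Hence \(g_4\) is parallel to \(g_0\). This observation is due to Forsythe [8]; see also [9, Theorem 4.1]. For unit vectors \(z\) near \(\bar z=\bar x/\|\bar x\|\), we thus have
\[
\Phi_0^2(z)=\Lambda(z)z,
\]
where \(\Lambda\) is continuous and \(\Lambda(\bar z)=\gamma^2\).

*Step 2: the safeguard.* Apply the implicit function theorem to the line search equations. For \(x_0\) near \(\bar z\) and small \(\omega\ge0\), the points \(x_1,\dots,x_4\) depend smoothly on \((x_0,\omega)\). Their gradients remain nonzero, and the coordinates \(u_k=x_k^{(1)}\) remain positive and strictly decreasing.

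Put \(m_k=u_k^2+u_ku_{k+1}+u_{k+1}^2\) and \(e_1=(1,0,0)^T\). Then
\[
y_k=t_k(A+\omega m_ke_1e_1^T)d_k.
\]
From \(g_1^Tg_0=0\) and \(\beta_1=\|g_1\|^2/\|g_0\|^2\) we get \(d_1^Ty_0=0\). Equivalently,
\[
d_1^TAd_0=-\omega m_0d_0^{(1)}d_1^{(1)}.
\]
Using \(g_2^Td_1=g_1^Td_0=0\), we obtain
\[
g_2^Tg_1=\beta_1\,y_1^Td_0=\beta_1t_1\,\omega\,(m_1-m_0)\,d_0^{(1)}d_1^{(1)}.
\]
For \(\omega>0\) this is negative, because \(m_1<m_0\) and \(d_0^{(1)},d_1^{(1)}<0\). The same argument gives \(g_4^Tg_3<0\). Algorithm 1 therefore restarts at iterations 2 and 4.

*Step 3: repetition.* Now fix \(\omega>0\). Choose \(\nu>0\) and \(L<1\) so that Steps 1 and 2 apply on the closed cap \(\{z:\|z\|=1,\ \|z-\bar z\|\le2\nu\}\), with \(r^2<\Lambda(z)<L\) throughout the cap.

Let \(x\) be sufficiently small, with \(x/\|x\|\) in the cap. By (6.1) and Step 2, four iterations from a restart at \(x\) end with a restart at
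\[
x^+=\Lambda(x/\|x\|)\,x+O(\|x\|^3).
\]
The error term is uniform on the cap. For small \(x\), it follows that
\[
r^2\|x\|\le\|x^+\|\le L\|x\|,\qquad
\left\|\frac{x^+}{\|x^+\|}-\frac{x}{\|x\|}\right\|\le C\|x\|^2.
\]
Take any sufficiently small \(x_0\ne0\) satisfying
\[
\left\|\frac{x_0}{\|x_0\|}-\bar z\right\|<\nu,\qquad \frac{C\|x_0\|^2}{1-L^2}<\nu.
\]
These conditions define the required open set. By induction, the total change in the direction of \(x_{4j}\) stays below \(\nu\). The directions never leave the cap, and the estimates hold for every \(j\). □

## 7 Conclusion

With exact line search on a strongly convex quadratic, TTRMIL+ runs in cycles of three iterations. Each cycle either obtains a fixed share of the linear CG decrease or enlarges the gradient. In three variables this gives a rate independent of the condition number, and (1.6) determines the worst-case cost for fixed accuracy up to an additive constant. The logarithmic guarantee fails once a fourth variable or a small quartic term is allowed.

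We have not proved upper bounds for inexact steps or in the presence of rounding errors. We also leave open whether the product \(\kappa'\log\kappa\) in Corollary 4.5 can be replaced by \(\kappa'+\log\kappa\).
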